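# Redundancy of Gabor frames and the limits of envelope and pitch invariance in Gabor scattering

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

This paper determines how invariant the averaged first layer of Gabor scattering can be made on a lattice of redundancy $R$. A tone is delayed by at most one time step, or detuned by at most one channel. The change of the output is measured relative to the norm of the tone, in the worst case over smooth non-negative envelopes.

Averaging over time leaves an error $\Delta_{\rm env}$ under delays, and averaging over channels leaves an error $\Delta_{\rm pit}$ under detuning. For all windows and all averaging filters, we prove that $\Delta_{\rm env}^5\Delta_{\rm pit}^3$ and $\Delta_{\rm env}^3\Delta_{\rm pit}^5$ are at least $cR^{-10}$, where $c$ depends only on the normalized upper frame bound. Gaussian windows attain the whole trade-off up to constants, so the best common rate is $R^{-5/4}$. If both averages are applied to the same output, the error is at least $c_\varepsilon R^{-3/2-\varepsilon}$, and a Gaussian achieves $CR^{-3/2}$. Further layers with non-negative windows can get below these limits only by attenuating their output.

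## 2 Introduction

Gabor scattering (GS) was introduced by Bammer, Dörfler and Harar [1] as a feature extractor for audio. Each layer takes the modulus of Gabor coefficients, and a low-pass filter produces the output. The layers are sampled, so that the lattice itself performs the pooling.

For a model of musical tones, [1] derives approximate formulas for the first two outputs, with upper bounds on the errors. These formulas indicate that the first output disregards the temporal fine structure of the envelope and that the second disregards the pitch. In the implementation used for their experiments, the second output is also averaged over the channels of the first layer.

We ask how far these invariances can be improved by better windows, longer filters or more layers. If the short-time Fourier transform (STFT) is not sampled, a long average makes the effect of a fixed delay or detuning arbitrarily small. On a lattice an error remains, and we determine its order in terms of the redundancy.

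### 2.1 Pooling, Aliasing and Invariance

Mallat [2] obtained translation invariance of wavelet scattering in the limit of long averages, and Czaja and Li [3] treated filter banks of Gabor type. Wiatowski and Bölcskei [4] proved that invariance grows with depth when pooling is modeled by a dilation. Recently, Getter and Trapasso [5] found sharp Sobolev thresholds for the deformation stability of wave-packet scattering. In all of these works, the feature maps are functions of a continuous variable.

For subsampled networks, the loss of shift invariance is well documented by experiments [6]. Upper bounds on the sensitivity to shifts are given in [7] and, for the modulus after a band-limited Gabor-like filter, by Leterme et al. [8]. Haider et al. [9] analyze the aliasing of the linear part of a strided layer. We know of no earlier lower bound for the averaged modulus that holds for all windows and filters.

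The obstruction is the singularity of the modulus at the zeros of the STFT. The idea of obtaining lower bounds for a discretization from the slow decay of the harmonic expansion of $|\cdot|$ appears in the work of Bourgain, Lindenstrauss and Milman on zonotopes [10]. One of our test signals is built on the near-zeros of the STFT of white noise, whose zeros were studied for other purposes in [11].

### 2.2 Invariance Permitted by the Lattice

The table lists the orders of the worst-case errors. The lower bounds require only an upper frame bound, and no smoothness or decay of the window. The worst case is taken over tones with no restriction on their duration or on the slope of their envelope.

| Averaging | Invariance sought | Every window | Suitable Gaussian |
|---|---|---|---|
| time | envelope delay | $\gtrsim R^{-2}$ | $\lesssim R^{-2}$ |
| time and channels, in two separate outputs | one for each output (larger error) | $\gtrsim R^{-5/4}$ | $\lesssim R^{-5/4}$ |
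| time and channels, in one output | both | $\gtrsim R^{-3/2-\varepsilon}$ | $\lesssim R^{-3/2}$ |

Section 3 fixes the setting. The lower bounds are proved in Section 4.1 and the upper bounds in Section 4.2. Section 4.3 shows the mechanism for a plain tremolo.

## 3 Materials and Methods

### 3.1 Gabor Scattering

Let $T_xf(t)=f(t-x)$ and $M_\omega f(t)=e^{2\pi i\omega t}f(t)$. For $z=(x,\omega)$, write $\pi(z)=M_\omega T_x$. Given a window $g\in L^2(\mathbb R)$ with $\|g\|_2=1$, put $g_z=\pi(z)g$ and $V_gf(z)=\langle f,g_z\rangle$.

We use the lattice $\Lambda=\alpha\mathbb Z\times\beta\mathbb Z$, with cell $Q=[0,\alpha]\times[0,\beta]$ and redundancy $R=1/(\alpha\beta)\ge1$. The first layer of GS is
$$Uf(\lambda)=R^{-1/2}|V_gf(\lambda)|,\qquad\lambda\in\Lambda .$$
Note that $U\pi(z)f(\lambda)=R^{-1/2}|V_gf(\lambda-z)|$. Our only assumption on the window is that, for some $\kappa\ge1$,
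$$\|Uf\|_2^2\le\kappa\|f\|_2^2\qquad\text{for all }f\in L^2(\mathbb R).\tag{1}$$

The mean of $\|U\pi(z)f\|_2^2$ over $z\in Q$ equals $\|f\|_2^2$. Hence every Gabor frame on $\Lambda$ with bounds $A,B$ satisfies (1) after normalization, with $\kappa=B/A$.

Apply (1) to signals supported in an interval of length $1/\beta$, and keep only the coefficients at time $0$. This and the same argument on the Fourier side give
$$\alpha|g|^2\le\kappa,\qquad\beta|\hat g|^2\le\kappa\qquad\text{a.e.}\tag{2}$$

The letters $c,C$ denote positive constants that are absolute, apart from any dependence shown by subscripts.

### 3.2 Musical Signal Model

We need only the tones of [1] that have a single partial:
$$\mathcal T_1=\{A(t)e^{2\pi i\xi_0t}:\ 0\neq A\in C_c^\infty(\mathbb R),\ 0\le A\le1,\ \xi_0>0\}.$$
Delaying the envelope by $x$ gives $T_xf$ up to a constant phase. This is the envelope change of [1] with a constant displacement. Raising the pitch by $\omega$ gives $M_\omega f$.

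**Definition 1 (Invariance Defects).** Let $S$ be $\mathbb R\times\{0\}$, $\{0\}\times\mathbb R$ or $\mathbb R^2$. An *averaging filter along $S$* is a sequence $P\in\ell^1(\Lambda)$ supported in $S$ with $\sum_\lambda P(\lambda)=1$. Set
$$\Delta(S)=\inf_P\ \sup_{f\in\mathcal T_1}\ \sup_{z\in Q\cap S}\frac{\|(U\pi(z)f-Uf)*P\|_2}{\|f\|_2},$$
where the infimum is over all such filters. For the three choices of $S$ we write $\Delta_{\rm env}$, $\Delta_{\rm pit}$ and $\Delta_{\rm joint}$, respectively.

Thus $\Delta_{\rm env}$ measures the first output of [1] with the best possible normalized output-generating atom. Corollary 1 relates $\Delta_{\rm joint}$ to the channel-averaged second output.

### 3.3 Classical Tools

We use four known results. Complex Gaussian variables are always circularly symmetric about their mean, and "standard" means mean $0$ and variance $1$.

* **Lieb's inequality** [12]. For $m\ge1$, we have $\int_{\mathbb R^2}|V_gg|^{2m}\le1/m$.
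* **Donoho–Stark inequality** [13]. If $\|g\|_{L^2(E^c)}\le\frac14$ and $\|\hat g\|_{L^2(E'^c)}\le\frac14$ for measurable sets $E,E'$, then $|E||E'|\ge\frac14$.
* **Kolmogorov–Rogozin inequality** [14]. If $m$ independent, identically distributed integer-valued variables have all atoms at most $1-\theta$, then all atoms of their sum are at most $C_0(m\theta)^{-1/2}$. Here $C_0\ge1$ is absolute.
* **Envelope correlation** [15]. If $X,X'$ are jointly complex Gaussian and standard, then
$$\operatorname{Cov}(|X|,|X'|)=\sum_{m\ge1}b_m|\mathbb EX\overline{X'}|^{2m},\qquad b_m=\frac\pi4\binom{1/2}{m}^2\ge cm^{-3}.\tag{3}$$

## 4 Theoretical Results

### 4.1 Lower Bounds for Gabor Scattering of Music Signals

We first remove both the filter and the restriction to tones.

**Lemma 1 (Slow Test Sequences).** *Let $w_L\in\ell^2(\Lambda)$ be real. Suppose that, as $L\to\infty$, $\|w_L\|_2\to1$ and $\|w_L(\cdot+\mu)-w_L\|_2\to0$ for every $\mu\in\Lambda\cap S$. Then, for every $z\in S$,*
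$$\limsup_{L\to\infty}\ \sup_{f\in L^2,\ \|f\|_2\le1}|\langle U\pi(z)f-Uf,w_L\rangle|\le3\Delta(S).$$

*Proof.* Fix a filter $P$, and let $\delta$ be the corresponding double supremum in Definition 1. Assume first that $z\in Q\cap S$, and write $Df=U\pi(z)f-Uf$.

*Step 1:* Let $0\ne h\in C_c^\infty(\mathbb R)$. Choose $A_0\in C_c^\infty$ with $A_0\ge|h|$ and $4\|A_0\|_2^2\le7\|h\|_2^2$. For $\nu\in\beta\mathbb N$, the function $A_\nu=2A_0+M_\nu h+M_{-\nu}\bar h$ is non-negative, so $M_\beta A_\nu$ is a multiple of a tone.

A modulation by an element of $\beta\mathbb Z$ only translates the arrays. Therefore $h_\nu=M_{-\nu}A_\nu$ satisfies $\|Dh_\nu*P\|_2\le\delta\|h_\nu\|_2$. As $\nu\to\infty$, we have $h_\nu\to h$ weakly and
$$\|h_\nu\|_2^2\to4\|A_0\|_2^2+2\|h\|_2^2\le9\|h\|_2^2.$$
Thus $Dh_\nu\to Dh$ pointwise and boundedly, and Fatou's lemma gives $\|Dh*P\|_2\le3\delta\|h\|_2$. By (1) and density, this holds for all $h\in L^2(\mathbb R)$.

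*Step 2:* For $\|f\|_2\le1$,
$$|\langle Df*P-Df,w_L\rangle|\le2\sqrt\kappa\sum_\mu|P(\mu)|\,\|w_L(\cdot+\mu)-w_L\|_2\longrightarrow0 .$$
Taking the infimum over $P$ proves the claim for $z\in Q\cap S$. Adding $\mu\in\Lambda\cap S$ to $z$ translates $U\pi(z)f$ by $\mu$. This changes the inner product by at most $\sqrt\kappa\|w_L(\cdot+\mu)-w_L\|_2$, which tends to $0$. ∎

#### 4.1.1 Separate Averaging

We test the layer on periodic signals whose period is a multiple of the time step.

**Lemma 2 (Periodic Signals).** *Let $q\in\mathbb N$ and $\nu=1/(q\alpha)$. For a finitely supported sequence $(c_n)$, put*
$$F_\omega(t)=\sum_nc_n\overline{\hat g(\omega+n\nu)}\,e^{2\pi in\nu t},\qquad\mathcal A(\omega)=\sum_{l\in q\mathbb Z\setminus\{0\}}\Big|\nu\int_0^{1/\nu}|F_\omega(t)|e^{-2\pi il\nu t}dt\Big|^2 .$$
*For all $\xi$ outside a null set that does not depend on $(c_n)$,*
$$\beta\sum_{j\in\mathbb Z}\mathcal A(\xi-\beta j)\le9\Delta_{\rm env}^2\sum_n|c_n|^2 .$$

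*Proof.* Take $\xi$ such that all points $\xi+n\nu-\beta j$ are Lebesgue points of the bounded function $\hat g$. Let $\|\chi\|_2=1$ with $\hat\chi\in C_c^\infty$, and set
$$\chi_L(t)=L^{-1/2}\chi(t/L),\qquad f_L(t)=\chi_L(t)\sum_nc_ne^{2\pi i(\xi+n\nu)t}.$$
For large $L$ we have $\|f_L\|_2=\|c\|_2$. With $\omega=\xi-\beta j$, Plancherel's theorem gives
$$|V_gf_L(t,\beta j)|=\Big|\sum_nc_ne^{2\pi in\nu t}\int\hat\chi_L(s)\overline{\hat g(s+\omega+n\nu)}e^{2\pi ist}ds\Big| .$$
Each integral equals $\overline{\hat g(\omega+n\nu)}\chi_L(t)+r(t)$, where $\|r\|_2\to0$ by the choice of $\xi$. The spectrum of $r$ lies in an interval of length $O(1/L)$. Hence $\alpha\sum_k|r(x+\alpha k)|^2=\|r\|_2^2$ for large $L$.

Let $(y_j)$ be a finitely supported real unit vector, and put $w_L(\alpha k,\beta j)=\sqrt\alpha\,|\chi_L(\alpha k)|\,y_j$. Splitting $k$ into residue classes modulo $q$, we obtain
$$\langle UT_{-x}f_L,w_L\rangle\longrightarrow\sqrt\beta\sum_jy_j\,m_{\xi-\beta j}(x),\qquad m_\omega(x)=\frac1q\sum_{k=0}^{q-1}|F_\omega(x+\alpha k)| .$$
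Lemma 1 yields $\beta\sum_j|m_{\xi-\beta j}(x)-m_{\xi-\beta j}(0)|^2\le9\Delta_{\rm env}^2\|c\|_2^2$. The Fourier series of $m_\omega$ consists of the terms of the series of $|F_\omega|$ with index in $q\mathbb Z$. Averaging over $x$ and using Parseval's identity finishes the proof. ∎

Let $h^*$ be the decreasing rearrangement of $|h|$ on $(0,\infty)$, and let
$$\mathcal E_h(s)=\min_{|E|\le s}\int_{E^c}|h|^2=\int_s^\infty(h^*)^2 .$$

**Lemma 3 (Invariance Forces Concentration).** *For every $q\in\mathbb N$,*
$$\mathcal E_{\hat g}\Big(\frac1{q\alpha}\Big)\le Cq^{5/2}\Delta_{\rm env},\qquad\mathcal E_{\hat g}\Big(\frac1{q\alpha}\Big)\le C\big(\Delta_{\rm env}+q^3R\,\Delta_{\rm env}^2\big).\tag{4}$$
*The same bounds hold with $(\hat g,\alpha,\Delta_{\rm env})$ replaced by $(g,\beta,\Delta_{\rm pit})$.*

*Proof.* *Step 1:* In Lemma 2, let $c_n$, $|n|\le N$, be independent standard complex Gaussians. Set
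$$\sigma^2(\omega)=\sum_{|n|\le N}|\hat g(\omega+n\nu)|^2,\qquad p_n=\frac{|\hat g(\omega+n\nu)|^2}{\sigma^2(\omega)},\qquad\theta(\omega)=1-\max_{|n|\le N}p_n ,$$
with $\theta=0$ where $\sigma=0$. We claim that
$$\mathbb E\mathcal A(\omega)\ge cq^{-5}\sigma^2\theta^2.\tag{5}$$

We may assume $\theta>0$. The process $F_\omega/\sigma$ is stationary, with correlation $r(t)=\sum_np_ne^{2\pi in\nu t}$. Let $W_m$ be the sum of $m$ independent copies of $n-n'$, where $n,n'$ are independent with law $(p_n)$. Then $|r(t)|^{2m}=\mathbb Ee^{2\pi i\nu tW_m}$, so (3) gives
$$\mathbb E\mathcal A(\omega)=\sigma^2\sum_{m\ge1}b_m\,\mathbb P(W_m\in q\mathbb Z\setminus\{0\}).$$
We have
$$\mathbb P(W_m\in q\mathbb Z)=\frac1q\sum_{k=0}^{q-1}|r(\alpha k)|^{2m}\ge\frac1q .$$
By the Kolmogorov–Rogozin inequality, $\mathbb P(W_m=0)\le1/(2q)$ whenever $m\ge4C_0^2q^2/\theta$. Summing $b_m/(2q)$ over these $m$ proves (5).

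*Step 2:* Take expectations in Lemma 2 and average over $\xi\in[0,\beta]$. By (5),
$$\int_{\mathbb R}\sigma^2\theta^2\le Cq^5\Delta_{\rm env}^2(2N+1).$$
Since $\int\sigma^2=2N+1$, the Cauchy–Schwarz inequality gives
$$\frac1{2N+1}\int_{\mathbb R}\sigma^2\theta\le Cq^{5/2}\Delta_{\rm env}.\tag{6}$$

From almost every coset of $\nu\mathbb Z$, select measurably one point at which $|\hat g|$ is maximal. The selected points form a set $E$ of measure $\nu$. If the block $\{\omega+n\nu:|n|\le N\}$ meets $E$, then $\sigma^2\theta$ is the sum of $|\hat g|^2$ over the other points of the block.

A point at distance $l\nu$ from the selected point of its coset shares $(2N+1-l)_+$ blocks with it. Hence the lower limit of the left side of (6), as $N\to\infty$, is at least $\int_{E^c}|\hat g|^2$. This proves the first bound in (4).

*Step 3:* Let $\xi$ be admissible in Lemma 2. Suppose that $|\hat g(\xi)|$ and $|\hat g(\xi+n\nu)|$ are both at least $\eta>0$ for some $n\ne0$. Choose $c_0=1/\overline{\hat g(\xi)}$, $c_n=-1/\overline{\hat g(\xi+n\nu)}$, and all other coefficients zero.

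Then $|F_\xi(t)|=2|\sin\pi n\nu t|$, whose Fourier coefficient of index $qn$ is $-4/(\pi(4q^2-1))$. The term $j=0$ in Lemma 2 gives $\eta^2\le18\pi^2q^4\Delta_{\rm env}^2/\beta$.

Consequently, the set where $|\hat g|^2$ exceeds this value meets almost every coset of $\nu\mathbb Z$ at most once. Its measure is at most $\nu$, so
$$\hat g^*\big(1/(q\alpha)\big)^2\le Cq^4\Delta_{\rm env}^2/\beta\qquad\text{for all }q\in\mathbb N .$$
Together with the first bound for $q=1$, this yields
$$\mathcal E_{\hat g}\Big(\frac1{q\alpha}\Big)\le\mathcal E_{\hat g}\Big(\frac1\alpha\Big)+\sum_{k=2}^q\frac{Ck^4\Delta_{\rm env}^2}{\alpha\beta\,k(k-1)}\le C\big(\Delta_{\rm env}+q^3R\Delta_{\rm env}^2\big).$$

*Step 4:* The defect entered only through the conclusion of Lemma 1, which concerns all of $L^2(\mathbb R)$. The identity $|V_gf(x,\omega)|=|V_{\hat g}\hat f(\omega,-x)|$ therefore gives the bounds for $\Delta_{\rm pit}$. ∎

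**Proposition 1 (Envelope versus Pitch).** *Under assumption (1),*
$$\min\{\Delta_{\rm env},\Delta_{\rm pit}\}\ge c_\kappa R^{-2},\qquad\min\{\Delta_{\rm env}^5\Delta_{\rm pit}^3,\ \Delta_{\rm env}^3\Delta_{\rm pit}^5\}\ge c_\kappa R^{-10}.$$
*In particular, $\max\{\Delta_{\rm env},\Delta_{\rm pit}\}\ge c_\kappa R^{-5/4}$.*

**Remark 1.** Envelope invariance requires a window concentrated in frequency, and pitch invariance requires one concentrated in time. Corollary 2 shows that the resulting uncertainty principle is sharp along its whole range.

*Proof.* For a small absolute constant $c_0$, define $x=c_0(R\Delta_{\rm env}^2)^{-1/3}$ and $y=c_0\Delta_{\rm pit}^{-2/5}$, with values in $(0,\infty]$. By Lemma 3, all positive integers $q\le x$ and $q'\le y$ satisfy
$$\mathcal E_{\hat g}\big(1/(q\alpha)\big)\le\tfrac1{16},\qquad\mathcal E_g\big(1/(q'\beta)\big)\le\tfrac1{16}.$$
By (2), the first inequality implies $\frac{15}{16}\le\kappa R/q$, and the second implies the same for $q'$. Hence $x,y\le3\kappa R$. In particular, $\Delta_{\rm env}\ge c_\kappa R^{-2}$.

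If $x,y\ge1$, the Donoho–Stark inequality gives $\lfloor x\rfloor\lfloor y\rfloor\le4R$, so $xy\le16R$. Otherwise $xy\le3\kappa R$. In both cases,
$$\Delta_{\rm env}^{2/3}\Delta_{\rm pit}^{2/5}\ge c_\kappa R^{-4/3}.$$
Raise this to the power $15/2$. Exchanging the roles of the two defects gives the remaining bounds. ∎

#### 4.1.2 Joint Averaging

When we average in both directions, the errors of different channels may cancel. We therefore need test signals that are spread over the time-frequency plane. Write $\rho=|V_gg|^2$ and $u=1-\rho$. Then $\int\rho=1$ and, by (1), $\sum_\lambda\rho(\lambda)\le\kappa R$.

**Lemma 4 (Random Signals).** *Let $Z$ be a conjugate-linear map from $L^2(\mathbb R)$ to random variables, with $\mathbb E|Z(h)|^2\le B\|h\|_2^2$. If $e(z)=\mathbb E|Z(g_z)|$ is $\Lambda$-periodic, then $|e(z)-e(0)|\le3\sqrt B\,\Delta_{\rm joint}$ for all $z$.*

*Proof.* Let $\Omega_L=[-L,L]^2$ and $H=\int_{\Omega_L}\langle\cdot,g_w\rangle g_w\,dw$. Then $0\le H\le I$, and $H$ has trace $4L^2$. Using its eigenvalues $\mu_i$ and orthonormal eigenvectors $h_i$, define $f_L=\sum_i\mu_iZ(h_i)h_i$.

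We have $\mathbb E\|f_L\|_2^2\le4BL^2$ and $V_gf_L(z)=Z(Hg_z)$. Therefore
$$\mathbb E|V_gf_L(z)-Z(g_z)|^2\le B\langle(I-H)g_z,g_z\rangle=B\int_{\Omega_L^c}\rho(w-z)\,dw .$$
The right side tends to zero as the distance from $z$ to $\Omega_L^c$ grows. With $w_L=(2L)^{-1}R^{-1/2}1_{\Lambda\cap\Omega_L}$, it follows that
$$(2L)^{-1}\,\mathbb E\langle U\pi(-z)f_L,w_L\rangle\to e(z).$$
Now apply Lemma 1, which is uniform in the signal. ∎

**Proposition 2 (Joint Invariance).** *Under assumption (1), for every $\varepsilon>0$,*
$$\Delta_{\rm joint}\ge c_{\kappa,\varepsilon}R^{-3/2-\varepsilon}.$$

**Remark 2.** The proof starts from white noise and adds small random atoms at lattice points where its STFT almost vanishes. This removes a fixed fraction of the small values seen on the lattice. By Lieb's inequality, it removes a smaller fraction of those in the plane.

*Proof.* *Step 1: Choice of a scale.* Fix $\eta\in(0,1)$, and choose $K\ge4$ with $16K^{-\eta}/\eta\le1/80$. Define $a_0\in(0,\frac12)$ by
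$$a_0^{1-\eta}=\big[80K(16\kappa+1/\eta)R\big]^{-1}.$$
Let $N(t)=\#\{\lambda\in\Lambda:u(\lambda)\le t\}$. On $[0,\frac12]$, this is a non-decreasing, right-continuous step function with values in $[1,2\kappa R]$. Let $a$ maximize $N(t)t^{\eta-1}$ on $[a_0,\frac12]$, and put $N=N(a)$ and $b=Ka$.

Comparison with $t=a_0$ gives $a/N\le a^\eta a_0^{1-\eta}$. Since $a^\eta\log(1+1/a)\le1/\eta$, we get
$$\frac{bR}N\Big(16\kappa+\log\big(1+\tfrac1a\big)\Big)\le\frac1{80}.\tag{7}$$
Maximality also gives $N(\min\{t,\frac12\})\le N\cdot((b+t)/a)^{1-\eta}$ for all $t\ge0$. Hence
$$\frac{16a}N\sum_{u(\lambda)\le1/2}\frac1{b+u(\lambda)}=\frac{16a}N\int_0^\infty\frac{N(\min\{t,\frac12\})}{(b+t)^2}dt\le\frac{16K^{-\eta}}\eta\le\frac1{80}.\tag{8}$$

*Step 2: The signal.* Let $X,X'$ be independent complex white noises. That is, $X(h)=\sum_i\gamma_i\langle h_i,h\rangle$ for an orthonormal basis $(h_i)$ and independent standard complex Gaussians $\gamma_i$. Write $X_z=X(g_z)$ and $k_s(x)=s^{-1}e^{-|x|^2/s}$ for $x\in\mathbb C$. Gaussian integration gives
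$$\mathbb Ek_s(X_z)=\frac1{1+s},\qquad\mathbb E\big[k_s(X_z)k_a(X_\lambda)\big]=\frac1{(1+s)(1+a)-\rho(z-\lambda)}.\tag{9}$$

Given $X$, let $\epsilon_\lambda\in\{0,1\}$, $\lambda\in\Lambda$, be independent with means $\frac aNk_a(X_\lambda)\le\frac1N$. Take $X'$ and independent standard complex Gaussians $\zeta_\lambda$ to be independent of each other and of $(X,\epsilon)$. For $t\ge0$, set
$$Z_t(h)=X(h)+\sqrt b\sum_\lambda\epsilon_\lambda\zeta_\lambda\langle g_\lambda,h\rangle+\sqrt t\,X'(h).$$
By (1) and (7), $\mathbb E|Z_t(h)|^2\le(2+t)\|h\|_2^2$.

Given $(X,\epsilon)$, the variable $Z_t(g_z)$ is complex Gaussian with mean $X_z$ and variance $t+v(z)$, where
$$v(z)=b\sum_\lambda\epsilon_\lambda\rho(z-\lambda).$$
White noise is invariant under unitary maps, so the law of $(|X_z|,v(z))$ is $\Lambda$-periodic in $z$. Thus Lemma 4 applies to $Z_t$. Define
$$\psi_s(z)=\mathbb Ek_{s+v(z)}(X_z),\qquad d(s)=R\int_Q\psi_s(z)\,dz-\psi_s(0).$$
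In the next two steps we show that
$$d(s)\ge\tfrac1{40}\qquad\text{for }a\le s\le2a.\tag{10}$$

*Step 3: The average over the cell.* Since $k_{s+v}\ge(1-v/s)k_s$, Equation (9) gives
$$\psi_s(z)\ge\frac1{1+s}-\frac bN\sum_\lambda\frac{\rho(z-\lambda)}{1+a-\rho(z-\lambda)}.$$
By Lieb's inequality,
$$\int_{\mathbb R^2}\frac\rho{1+a-\rho}=\sum_{m\ge1}(1+a)^{-m}\int\rho^m\le\log\Big(1+\frac1a\Big).$$
Therefore
$$R\int_Q\psi_s\ge\frac1{1+s}-\frac{bR}N\log\Big(1+\frac1a\Big).\tag{11}$$

*Step 4: The value on the lattice.* Put $y=|x|^2/(s+v)$. We have
$$1-e^{-yv/s}\le\min\{1,yv/s\}\le\frac{(1+y)v}{s+v},\qquad(1+y)^3e^{-y}\le4.$$
It follows that
$$k_{s+v}(x)-k_s(x)+\frac v{s+v}k_s(x)=\frac{e^{-y}(1-e^{-yv/s})}{s+v}\le\frac{4v}{(s+v+|x|^2)^2}.\tag{12}$$
We use this with $x=X_0$ and $v=v(0)$.

If $\epsilon_\lambda=1$ for one of the $N$ points with $u(\lambda)\le a$, then $v\ge b/2\ge s$. Given $X$, this event has probability at least $1-e^{-\Sigma}\ge\Sigma/2$, where $\Sigma=\frac aN\sum_{u(\lambda)\le a}k_a(X_\lambda)\le1$. By (9) and $s\le2a\le1$,
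$$\mathbb E\Big[\frac v{s+v}k_s(X_0)\Big]\ge\frac a{4N}\sum_{u(\lambda)\le a}\frac1{s+a+sa+u(\lambda)}\ge\frac1{20}.\tag{13}$$

The right side of (12) is at most
$$4\sum_\lambda\frac{\epsilon_\lambda\,b\rho(\lambda)}{(s+b\rho(\lambda)+|X_0|^2)^2}.$$
Given $X_\lambda$, the variable $X_0$ is Gaussian with variance $u(\lambda)$. If $u(\lambda)>0$, its density is at most $1/(\pi u(\lambda))$. Thus, for $r>0$,
$$\mathbb E\big[(r+|X_0|^2)^{-2}\,\big|\,X_\lambda\big]\le\min\Big\{\frac1{r^2},\frac1{r\,u(\lambda)}\Big\}\le\frac2{r(r+u(\lambda))}.$$
The expectation of the right side of (12) is therefore at most
$$\frac{8a}N\sum_\lambda\frac{b\rho(\lambda)}{(s+b\rho(\lambda))(s+b\rho(\lambda)+u(\lambda))}\le\frac{16\kappa bR}N+\frac{16a}N\sum_{u(\lambda)\le1/2}\frac1{b+u(\lambda)}.\tag{14}$$
Here the summand was bounded by $2K\rho(\lambda)$ if $u(\lambda)>\frac12$, and by $2/(b+u(\lambda))$ otherwise.

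Combining (11)–(14) with (7) and (8), we obtain $d(s)\ge\frac1{20}-\frac2{80}$. This is (10).

*Step 5: Return to the modulus.* Let $e_t(z)=\mathbb E|Z_t(g_z)|$ and $J(t)=e_t(0)-R\int_Qe_t$. Lemma 4 gives $|J(t)|\le3\sqrt{2+t}\,\Delta_{\rm joint}$. From the identities
$$|x|=\frac1{2\sqrt\pi}\int_0^\infty\big(1-e^{-|x|^2/s}\big)\frac{ds}{\sqrt s},\qquad\mathbb Ee^{-|Z_t(g_z)|^2/s}=s\,\psi_{s+t}(z),$$
we get
$$J(t)=\frac1{2\sqrt\pi}\int_t^\infty\sqrt{s-t}\;d(s)\,ds .$$
The second identity with $t=0$ also shows that $|d(s)|\le\min\{s^{-1},2s^{-2}\}$.

Fix $0\le W\in C_c^\infty(1,2)$ with integral one, and let
$$w(t)=\frac1{\sqrt\pi}\int_0^t(t-s)^{-1/2}W''(s)\,ds.$$
This function is bounded, and two integrations by parts show that it is $O(t^{-5/2})$ at infinity. By the beta integral, $\int_0^s\sqrt{s-t}\,w(t)\,dt=\frac{\sqrt\pi}2W(s)$. Fubini's theorem and (10) now give
$$\frac{a^{3/2}}{160}\le\frac{a^{3/2}}4\int W(s)\,d(as)\,ds=\int_0^\infty w(t)J(at)\,dt\le C\Delta_{\rm joint}.$$
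Finally, $a\ge a_0=c_{\kappa,\eta}R^{-1/(1-\eta)}$, and $\eta$ may be taken arbitrarily small. ∎

#### 4.1.3 Deeper Layers

For $\ell\ge2$, layer $\ell$ of GS maps each sequence $y$ of the previous layer to the sequences $k\mapsto|\langle y,M_{\beta_\ell j}T_{\alpha_\ell k}g_\ell\rangle|$, where $\alpha_\ell\in\mathbb N$. The output $O_nf$ is the family of all sequences of layer $n$, each convolved with an atom $\phi_n\in\ell^1(\mathbb Z)$.

**Corollary 1 (Output of Layer $n$).** *Assume (1), and let $g_2,\dots,g_n\in\ell^1(\mathbb Z)$ be non-negative. Put $\Gamma=|\hat\phi_n(0)|\prod_{\ell=2}^n\alpha_\ell^{-1/2}\hat g_\ell(0)$. Then*
$$\sup_{f\in\mathcal T_1,\ 0\le x\le\alpha}\frac{\|O_nT_xf-O_nf\|_2}{\|f\|_2}\ge\Gamma\Delta_{\rm env}\ge c_\kappa\Gamma R^{-2}.$$
*Let $\bar O_n$ be obtained by summing $O_n$ over consecutive blocks of $M$ first-layer channels, with weight $M^{-1/2}$. Then, for every $M$,*
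$$\sup_{f\in\mathcal T_1,\ z\in Q}\frac{\|\bar O_n\pi(z)f-\bar O_nf\|_2}{\|f\|_2}\ge\Gamma\Delta_{\rm joint}\ge c_{\kappa,\varepsilon}\Gamma R^{-3/2-\varepsilon}.$$

**Remark 3.** The number $\Gamma$ is the gain of the later layers on slowly varying sequences. If it stays bounded below, the error does not tend to zero with depth. In this sense, the vertical invariance of [4] does not carry over to pooling by a lattice.

*Proof.* We may assume $\Gamma>0$. Keep only the paths with frequency $0$ in layers $2,\dots,n$. On these paths, the later moduli act on non-negative numbers and can be omitted.

Up to a constant phase, this part of the output is $\Gamma\sqrt D\,(Uf*P)|_{\Lambda'}$. Here $\Lambda'\subset\Lambda$ is a sublattice of finite index $D$. The filter $P$ is an averaging filter along $\mathbb R\times\{0\}$ for $O_n$, and along $\mathbb R^2$ for $\bar O_n$.

Let $\mu$ run through representatives of $\Lambda/\Lambda'$ with non-negative coordinates. Each $\pi(\mu)f$ is a tone up to a constant phase. The mean of the squared errors of these $D$ tones is $\Gamma^2\|(U\pi(z)f-Uf)*P\|_2^2$. Now use Definition 1 and Propositions 1 and 2. ∎

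### 4.2 Gaussian Windows

**Proposition 3 (Upper Bounds).** *Let $g(t)=2^{1/4}e^{-\pi t^2}$ and $\delta=\max\{\alpha,\beta\}\le1$. Then (1) holds with an absolute constant $\kappa$, and*
$$\Delta_{\rm env}\le C\alpha^2\delta^{1/2},\qquad\Delta_{\rm pit}\le C\beta^2\delta^{1/2},\qquad\Delta_{\rm joint}\le C\delta^3.$$
*These bounds remain true if $\mathcal T_1$ is replaced by $L^2(\mathbb R)\setminus\{0\}$ in Definition 1.*

*Proof.* Let $0\ne f\in L^2(\mathbb R)$ and $\Psi=|V_gf|$, and identify $\mathbb R^2$ with $\mathbb C$. By the Bargmann transform [16], for each $p\in\mathbb R^2$ there is an entire function $F$ with
$$\Psi(p+z)=|F(z)|e^{-\pi|z|^2/2}.$$
Put $B_p=\max_{|z-p|\le13}\Psi(z)$. The sub-mean value inequality gives
$$\sum_{p\in\mathbb Z^2}B_p^2\le C\|\Psi\|_2^2=C\|f\|_2^2,\tag{15}$$
which implies (1).

*Step 1: Local regularity.* Take $p=0$; the other points are treated identically. Let $m=\max_{|z|\le3}|F|$, and let $z_1,\dots,z_n$ be the zeros of $F$ in $|z|\le2$. Apply Jensen's formula on the disc of radius $10$ around a point where $m$ is attained. It gives $2^nm\le CB_0$, and hence
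$$(n+1)m\le CB_0.\tag{16}$$

We have $|F'|\le m$ on $|z|\le2$. Let $|z|\le1$ with $F(z)\ne0$, and put $r=\min\{1,|z-z_1|,\dots,|z-z_n|\}$. On the open disc of radius $r$ around $z$, the function $F$ has no zeros and $|F|\le2mr$. Write $F=G^2$ there, so that $|F|=G\bar G$. Cauchy's estimates for $G$ show that the real derivatives of $|F|$ of order $k\le4$ at $z$ are bounded by $Cmr^{1-k}$.

Let $H=\phi\Psi$, where $\phi$ is supported in the open unit disc and $\|\phi\|_{C^4}\le1$. Add the point $z_0=0$, and put $r_0(z)=\min_{0\le i\le n}|z-z_i|$. Then $H$ is $Cm$-Lipschitz, and its fourth derivatives are bounded by $Cmr_0^{-3}$ away from the points $z_i$. Its fourth difference with step $y\ne0$ therefore satisfies
$$|\nabla_y^4H(z)|\le Cm|y|^4\sum_{i=0}^n(|y|+|z-z_i|)^{-3}.\tag{17}$$
Indeed, use the Lipschitz bound if $r_0(z)\le8|y|$, and the derivative bound otherwise.

*Step 2: Local sampling errors.* For $y=\xi/(2|\xi|^2)$, we have $16|\hat H(\xi)|\le\|\nabla_y^4H\|_1$. By (16) and (17), $|\hat H(\xi)|\le CB_0|\xi|^{-3}$. Poisson summation gives, for all $z$,
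$$\Big|\alpha\beta\sum_\lambda H(\lambda+z)-\int H\Big|\le CB_0\delta^3.\tag{18}$$

Next, apply the same argument on the horizontal line at height $\omega$, and write $\omega_i=\operatorname{Im}z_i$. The Fourier transform of $H(\cdot,\omega)$ at $\xi\ne0$ is bounded by
$$Cm\xi^{-2}\sum_{i=0}^n(1+|\xi||\omega-\omega_i|)^{-2}.$$
Hence, for all $x$,
$$\Big|\alpha\sum_kH(x+\alpha k,\omega)-\int H(t,\omega)\,dt\Big|\le E_0(\omega):=Cm\alpha^2\sum_{i=0}^n\Big(1+\frac{|\omega-\omega_i|}\alpha\Big)^{-2}.\tag{19}$$
The function $E_0$ does not depend on $\phi$. Since $\beta\sum_j(1+|\beta j-\omega_i|/\alpha)^{-4}\le C\delta$, the triangle inequality and (16) give
$$\beta\sum_jE_0(\beta j)^2\le CB_0^2\alpha^4\delta.\tag{20}$$
Define $E_p$ in the same way for every $p\in\mathbb Z^2$.

*Step 3: Summation.* Let $S=\mathbb R\times\{0\}$ or $S=\mathbb R^2$, and let $d=\dim S$. Fix $0\le\varphi\in C_c^\infty(S)$ with integral one, and put $\varphi_L=L^{-d}\varphi(\cdot/L)$ for $L\ge1$. On $\Lambda\cap S$, let $P_L=\alpha\varphi_L$ if $d=1$, and $P_L=\alpha\beta\varphi_L$ if $d=2$. Then $\sum P_L\to1$.

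For $z\in Q\cap S$, the number $R^{1/2}(U\pi(z)f*P_L)(\lambda)$ is a Riemann sum for
$$\int_S\varphi_L(y-z)\Psi(\lambda-y)\,dy.$$
Split $\Psi$ by a smooth partition of unity $\sum_{p\in\mathbb Z^2}\chi(\cdot-p)=1$, with $\chi$ supported in the open unit disc. In each piece, $\Psi$ is multiplied by a function of $C^4$ norm at most $CL^{-d}$, so (18) or (19) applies. Replacing $z$ by $0$ changes the integral of a piece by at most $C\delta L^{-d-1}B_p$. Thus, for $\lambda=(\alpha k,\beta j)$,
$$R^{1/2}\big|\big((U\pi(z)f-Uf)*P_L\big)(\lambda)\big|\le CL^{-d}\sum_{p\sim\lambda}\Big(\tilde E_p(j)+\frac{\delta B_p}L\Big).$$
Here $\tilde E_p(j)=E_p(\beta j)$ if $d=1$, and $\tilde E_p(j)=\delta^3B_p$ if $d=2$. The relation $p\sim\lambda$ means that $\lambda-p$ lies within distance $3$ of the support of $\varphi_L$.

Each $\lambda$ is related to at most $CL^d$ points $p$. Each $p$ is related to at most $CRL^d$ points $\lambda$, which involve at most $CL/\alpha$ values of $k$. Apply the Cauchy–Schwarz inequality, sum over $\lambda$, and use (20) and (15). We obtain
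$$\frac{\|(U\pi(z)f-Uf)*P_L\|_2}{\|f\|_2}\le\frac{C\delta}L+\begin{cases}C\alpha^2\delta^{1/2},&d=1,\\ C\delta^3,&d=2.\end{cases}$$
Normalize $P_L$ and let $L\to\infty$. Exchanging the axes gives the bound for $\Delta_{\rm pit}$. ∎

**Corollary 2 (Sharpness).** *For every lattice $\alpha\mathbb Z\times\beta\mathbb Z$ with $R\ge1$ and every $\delta\in[R^{-1/2},1]$, there is a dilated Gaussian window with*
$$\Delta_{\rm env}\asymp R^{-2}\delta^{-3/2},\qquad\Delta_{\rm pit}\asymp\delta^{5/2},$$
*and another one with these two values exchanged. The constants are absolute. For $\delta=R^{-1/2}$, both defects are of order $R^{-5/4}$, and $\Delta_{\rm joint}\le CR^{-3/2}$.*

*Proof.* Dilating the window by $\sigma$ is equivalent to replacing $(\alpha,\beta)$ by $(\alpha/\sigma,\beta\sigma)$. Choose $\beta\sigma=\delta$, so that $\alpha/\sigma=1/(R\delta)\le\delta$. Proposition 3 gives the upper bounds. Since $(R^{-2}\delta^{-3/2})^5(\delta^{5/2})^3=R^{-10}$, Proposition 1 gives the matching lower bounds. For the second window, choose $\alpha/\sigma=\delta$. ∎

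### 4.3 Example: A Tremolo

The proof of Lemma 1 uses rapidly oscillating envelopes, but the effect also occurs for slow ones. Take the Gaussian window and the sustained tone $(1+\cos2\pi\nu t)e^{2\pi i\xi_0t}$, with any fixed rate $\nu>0$.

Choose the pitch so that some channel has an offset $\xi=\xi_0-\beta j>0$ with $\cosh(2\pi\nu\xi)=e^{\pi\nu^2}$. With $\gamma=\tanh(2\pi\nu\xi)$, the modulus in this channel is
$$|F_\xi(t)|=2\hat g(\xi)\,|\cos\pi\nu t|\sqrt{\cos^2\pi\nu t+\gamma^2\sin^2\pi\nu t}.$$
This function has one corner per period. The modulus of its $q$-th Fourier coefficient is therefore asymptotic to $\gamma\hat g(\xi)/(\pi q^2)$.

Let $\alpha=1/(q\nu)$ with $q$ large. By Lemma 2, this single channel already forces $\Delta_{\rm env}\ge c_\nu\alpha^2\beta^{1/2}$. For $\alpha\le\beta\le1$, this is the order of the upper bound in Proposition 3.

In contrast, $|F_\xi|^2$ is a trigonometric polynomial of degree two, and for $q\ge3$ the mean of its samples does not depend on the delay. The error is thus created by the modulus.

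## 5 Discussion and Future Work

We have shown that the redundancy of the first layer limits the invariance that averaging can give to GS. For a fixed normalized upper frame bound, a worst-case error $\eta$ for one of the two invariances requires redundancy of order $\eta^{-1/2}$. The same error for both, in separately averaged outputs, requires order $\eta^{-4/5}$. Gaussian windows meet both requirements, so window design can improve only the constants.

These results are consistent with the estimates of [1], which depend on the derivatives of the envelopes. Our bounds are relative to the norm of the tone and concern the worst envelope. Section 4.3 exhibits the same power law for slow tremolos and Gaussian windows, but we have not determined the optimal error over all windows for a prescribed envelope bandwidth.

Two further questions remain open. For joint averaging, the exponent $3/2$ is sharp, but we do not know whether the factor $R^{-\varepsilon}$ can be removed. Corollary 1 uses only the zero-frequency paths and requires non-negative windows in the later layers. The other paths pass through further moduli, and they may be subject to stronger lower bounds.
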